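\documentclass[final,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\iunit}{\mathfrak i}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Solvability of algebraic $\top$-Riccati equations:\\ rank criteria and NP-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

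\begin{document}
\maketitle

\begin{abstract}
The solutions of $DX+X^\top A-X^\top BX+C=0$ come from deflating subspaces of a $\top$-palindromic pencil. There can be exponentially many candidate subspaces, and we ask whether one can tell, without trying them all, if at least one gives a solution. For a regular semisimple pencil we give a necessary and sufficient rank condition for a complex solution to exist. If moreover the pencil has no eigenvalues of modulus one and $B+B^\top$ is semidefinite, we give such a condition for a real solution. Both can be checked in polynomial time for rational coefficients, the second when the eigenvalues are Gaussian rationals. Just outside these classes the problem is NP-complete: Jordan blocks of size two suffice in the complex case, and one negative eigenvalue of $B+B^\top$ suffices in the real case. The latter result needs $B$ to be nonsymmetric. If $B$ is symmetric with at most one nonpositive eigenvalue, and the eigenvalues of the pencil are simple and off the unit circle, then quadratically many subspaces decide real solvability.
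\end{abstract}

\section{Introduction}

The subject of this paper is the nonsymmetric algebraic $\top$-Riccati equation ($\top$-NARE)
\begin{equation}\label{eq:tnare}
DX+X^\top A-X^\top BX+C=0 .
\end{equation}
Its coefficients are real $n\times n$ matrices, and we want to know whether it has a solution, real or complex.

Ikramov \cite{ikr} describes the solutions through neutral subspaces, and Vorontsov \cite{vor} gives sufficient conditions for solvability. Existence under entrywise sign assumptions is proved in \cite{bp20,bimp}. For $A=D=0$ and $C$ symmetric, necessary and sufficient conditions are obtained, with a few exceptions, in \cite{borobia}.

Our starting point is the work of Iannazzo, Meini and Poloni \cite{imp}, which, following \cite{bimp}, uses the pencil
\[
\varphi(z)=\cM+z\cM^\top,\qquad \cM=\begin{bmatrix}C&D\\A&-B\end{bmatrix}.
\]
An $n$-dimensional deflating subspace with reciprocal-free spectrum and basis $\begin{bsmallmatrix}U_1\\U_2\end{bsmallmatrix}$ gives the solution $U_2U_1^{-1}$, provided that $U_1$ is invertible. The argument of \cite[Section~4]{imp} shows that, for a real subspace, this is the case whenever $B+B^\top$ is definite. The same section shows that the condition
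\begin{equation}\label{eq:hautus}
\rank\begin{bmatrix}A+zD^\top&-B-zB^\top\end{bmatrix}=n
\end{equation}
is necessary at each $z$ outside the selected spectrum.

These two results concern one prescribed subspace. The eigenvalue swaps of \cite[Section~6]{imp} give access to many others, $2^n$ of them when the eigenvalues are simple. If the preferred subspace has a singular $U_1$, can one tell whether some other choice works, without trying them all? We have not seen this question in the literature. Table~\ref{tab} summarizes our answer.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Field & Pencil & Coefficient $B$ & Solvability & Section\\
\midrule
$\C$ & regular, semisimple & arbitrary & in P & \ref{sec:complex}\\
$\C$ & non-critical, Jordan size $2$ & arbitrary & NP-complete & \ref{sec:hard}\\
\midrule
$\R$ & non-critical, semisimple & $B+B^\top$ semidefinite & in P & \ref{sec:semi}\\
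$\R$ & non-critical, simple & $(n-1,1)$, symmetric & in P & \ref{sec:sym}\\
$\R$ & non-critical, simple & $(n-1,1)$ & NP-complete & \ref{sec:hard}\\
\bottomrule
\end{tabular}
\caption{Here $(n-1,1)$ means that $B+B^\top$ has $n-1$ positive eigenvalues and a negative one. Complexity refers to rational coefficients and, except in the first row, to eigenvalues in $\Q(\iunit)\cup\{\infty\}$. The underlying criteria (Theorems~\ref{thm:complex}, \ref{thm:semi} and \ref{thm:sym}) need no rationality assumption.}\label{tab}
\end{table}

In particular, the definite case of \cite{imp} is close to the boundary of what can be decided efficiently. For semidefinite $B+B^\top$ there is still a rank criterion, but it already contains the perfect matching problem for general graphs. With one negative eigenvalue there is no polynomial-time criterion unless $\mathrm P=\mathrm{NP}$, even when \eqref{eq:hautus} holds for every $z$. Classical continuous-time Riccati equations, which have symmetric $B$, remain tractable at this inertia.

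Several tools are borrowed from combinatorics. We use Rado's theorem \cite{rado}; rank conditions of the same kind describe fixed modes in decentralized control \cite{ac}. Testing a matching-type property through a generic skew-symmetric matrix is an idea of Tutte and Lov\'asz, see \cite{lov,gi}, and our algorithm for the semidefinite case calls that of Geelen, Iwata and Murota \cite{gim}. The hardness proof starts from the disjoint paths problem \cite{fhw} and encodes walks by linear equations, in the spirit of \cite{val}.

Section~\ref{sec:prel} collects the facts that we need on isotropic subspaces. Section~\ref{sec:complex} treats complex solutions, and Section~\ref{sec:semi} real solutions in the semidefinite case. The hardness results are in Section~\ref{sec:hard}, the symmetric case is in Section~\ref{sec:sym}, and Section~\ref{sec:con} lists what is left open.

\section{Preliminaries}\label{sec:prel}

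The pencil $\varphi(z)$ is \emph{regular} if its determinant is not identically zero, and \emph{non-critical} if it is invertible for $|z|=1$. Set $\cE_\lambda=\ker\varphi(\lambda)$, $\cE_\infty=\ker\cM^\top$, and $\cE_\cS=\sum_{\lambda\in\cS}\cE_\lambda$. A regular pencil is \emph{semisimple} if its eigenspaces span $\C^{2n}$, and \emph{simple} if it has $2n$ distinct eigenvalues. A \emph{class} is a set of eigenvalues of the form $\{\lambda,1/\lambda\}$, where $1/0=\infty$. Unless stated otherwise, $\perp$ refers to the bilinear form $x^\top y$.

A subspace $\cV$ is \emph{isotropic} if $u^\top\cM v=0$ for all $u,v\in\cV$. An isotropic subspace of dimension $n$ will be called a \emph{candidate}. We say that a subspace \emph{misses} another one if their intersection is $\{0\}$, and \emph{meets} it otherwise. Let $\cL$ be the range of $\begin{bsmallmatrix}0\\I\end{bsmallmatrix}$. The left-hand side of \eqref{eq:tnare} equals $\begin{bsmallmatrix}I\\X\end{bsmallmatrix}^\top\cM\begin{bsmallmatrix}I\\X\end{bsmallmatrix}$. Hence, over $\R$ as well as over $\C$, \emph{the solutions correspond bijectively to the candidates that miss $\cL$}.

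The next two lemmas are standard in substance; compare \cite{m4}.

\begin{lemma}\label{lem:split}
Let $\varphi(z)$ be regular and semisimple.
\begin{enumerate}
\item If $c\ne c'$ are classes, then $u^\top\cM v=0$ for $u\in\cE_c$, $v\in\cE_{c'}$.
\item For each class, $\cE_c=\mathcal P_c\oplus\mathcal Q_c$, where both summands have the same dimension $d_c$. There is a nondegenerate pairing between them such that $\cU\oplus\cU^\circ$ is isotropic for every subspace $\cU\subset\mathcal P_c$, where $\cU^\circ\subset\mathcal Q_c$ is the annihilator of $\cU$.
\item Every candidate $\cV$ satisfies $\dim(\cV\cap\cE_c)=d_c$ for all $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(a\cM+b\cM^\top)u=0$ and $(a'\cM+b'\cM^\top)v=0$. Then $p=v^\top\cM u$ and $q=u^\top\cM v$ satisfy $ap+bq=b'p+a'q=0$, so they vanish unless the two eigenvalues are reciprocal. This proves part 1. Fix $z_0$ with $\varphi(z_0)$ invertible. By part 1, the bilinear form $\varphi(z_0)$ is nondegenerate on each $\cE_c$.

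If $\lambda\neq\pm1$, take the isotropic subspaces $\mathcal P_c=\cE_\lambda$ and $\mathcal Q_c=\cE_{1/\lambda}$, paired by $v^\top\varphi(z_0)u$. On $\cE_\lambda$ both $\cM$ and $\cM^\top$ act as multiples of $\varphi(z_0)$, which gives part 2. On $\cE_1$ the form $\cM$ is skew-symmetric and nondegenerate, so $\dim\cE_1$ is even. Therefore $\dim\cE_{-1}$ is even too, and there $\cM$ is symmetric and nondegenerate. In these two cases take two complementary isotropic subspaces, paired by $\cM$.

For a candidate, $\cM^\top\cV\subset\cV^\perp=\varphi(z_0)\cV$. Thus $\cV$ is invariant under the diagonalizable matrix $\varphi(z_0)^{-1}\cM^\top$, whose eigenspaces are the $\cE_\lambda$. So $\cV=\bigoplus_c(\cV\cap\cE_c)$. Each summand has dimension at most $d_c$ by nondegeneracy, and $\sum_c d_c=n$.
\end{proof}

A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part.

\begin{lemma}\label{lem:normal}
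If $\varphi(z)$ is non-critical, then $\cM$ is congruent over $\R$ to
\[
\cM_\Lambda=\begin{bmatrix}0&I-\Lambda^\top\\I+\Lambda&0\end{bmatrix}
\]
with $\Lambda$ Hurwitz. For any Hurwitz $\Lambda$, the pencil of $\cM_\Lambda$ is non-critical and has the Jordan structure of $\diag(\Lambda,-\Lambda^\top)$, with each eigenvalue $\mu$ replaced by $(\mu+1)/(\mu-1)$. Its real (complex) candidates are the subspaces $\cU\times\cU^\perp$, where $\cU$ is a real (complex) invariant subspace of $\Lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ and $\mathcal K$ be the symmetric and skew-symmetric parts of $\cM$, so that $\varphi(z)=(1+z)\mathcal H+(1-z)\mathcal K$. The deflating subspaces for $|z|<1$ and for $|z|>1$ are real, complementary and isotropic \cite[Theorem~3.3]{m4}. Since $\mathcal H$ is invertible, they have bases that are dual with respect to $\mathcal H$. In these bases
\[
\mathcal H=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
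\mathcal K=\begin{bmatrix}0&-\Lambda^\top\\\Lambda&0\end{bmatrix},\qquad
\mathcal H^{-1}\mathcal K=\diag(\Lambda,-\Lambda^\top),
\]
and the claims on eigenvalues follow. A candidate satisfies $\mathcal K\cV\subset\cV^\perp=\mathcal H\cV$, so it is invariant under $\mathcal H^{-1}\mathcal K$. The two diagonal blocks have disjoint spectra, hence $\cV=\cU\times\cU'$ with $\Lambda\cU\subset\cU$. Isotropy and a dimension count give $\cU'=\cU^\perp$. The converse is immediate.
\end{proof}

We call the coordinates $(x,y)$ of Lemma~\ref{lem:normal} \emph{normal}, and keep the name $\cL$ for the transformed subspace. On $\cL$, the quadratic form $x^\top y$ is congruent to $-(B+B^\top)$. Conversely, any Hurwitz $\Lambda$ and any $n$-dimensional $\cL\subset\R^n\times\R^n$ define a $\top$-NARE: take $\cM=S^\top\cM_\Lambda S$, where $S$ is invertible and its last $n$ columns span $\cL$.

For a set $F$ of indices we write
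\[
\cG_F=\{(x,y):\ x_i=0\text{ for }i\notin F,\ \ y_i=0\text{ for }i\in F\}.
\]
Finally, we shall modify subspaces one summand at a time. Suppose that $\cV'$ misses both $\cN$ and $\cW$. Then, for a subspace $\mathcal X\subset\cW$,
\begin{equation}\label{eq:replace}
\cV'\oplus\mathcal X\text{ misses }\cN\iff\mathcal X\text{ misses }\cW\cap(\cN+\cV'),
\end{equation}
because each side says that the sum $\cV'+\mathcal X+\cN$ is direct.

\section{Complex solutions}\label{sec:complex}

We first show that there is no obstruction within a single class.

\begin{lemma}\label{lem:compl}
Let $\mathcal P$ and $\mathcal Q$ be $d$-dimensional spaces with a nondegenerate pairing, and let $\cN\subset\mathcal P\oplus\mathcal Q$ have dimension $d$. Then $\cU\oplus\cU^\circ$ misses $\cN$ for some subspace $\cU\subset\mathcal P$.
\end{lemma}

\begin{proof}
We use induction on $d$. In this proof $\perp$ refers to the symmetric form that extends the pairing and vanishes on $\mathcal P$ and on $\mathcal Q$. If $\cN=\mathcal P$, which covers $d=0$, take $\cU=\{0\}$.

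Otherwise neither $\cN$ nor $\cN^\perp$ equals $\mathcal P=\mathcal P^\perp$, so some $u\in\mathcal P$ lies in neither of them. Then the image $\cN'$ of $\cN\cap u^\perp$ in
\[
u^\perp/\spn(u)=(\mathcal P/\spn(u))\oplus\spn(u)^\circ
\]
has dimension $d-1$. By induction some $\cU'\oplus(\cU')^\circ$ misses $\cN'$. Its preimage in $u^\perp$ has the form $\cU\oplus\cU^\circ$, and its intersection with $\cN$ lies in $\spn(u)\cap\cN=\{0\}$.
\end{proof}

Rado's theorem \cite{rado} states that subspaces $\cW_1,\dots,\cW_k$ of a vector space contain linearly independent vectors $w_i\in\cW_i$ if and only if $\dim\sum_{i\in J}\cW_i\ge|J|$ for all $J$.

\begin{theorem}\label{thm:complex}
Let $\varphi(z)$ be regular and semisimple. Equation \eqref{eq:tnare} has a complex solution if and only if, for every set $\cS$ of eigenvalues closed under $\lambda\mapsto1/\lambda$,
\begin{equation}\label{eq:hall}
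\rank U_1\ge\tfrac12\dim\cE_\cS ,
\end{equation}
where $U_1$ consists of the first $n$ rows of a basis matrix of $\cE_\cS$.
\end{theorem}

\begin{proof}
Let $\pi=\begin{bmatrix}I&0\end{bmatrix}$, so that $\ker\pi=\cL$ and $\rank U_1=\dim\pi\cE_\cS$. If a candidate $\cV$ misses $\cL$, then $\pi$ is injective on $\cV\cap\cE_\cS$, which has dimension $\frac12\dim\cE_\cS$ by Lemma~\ref{lem:split}. This gives \eqref{eq:hall}.

Conversely, list each space $\pi\cE_c$ exactly $d_c$ times. By \eqref{eq:hall}, this list satisfies Rado's condition. Hence there are subspaces $\cV_c\subset\cE_c$ of dimension $d_c$ with
\begin{equation}\label{eq:direct}
\C^{2n}=\cL\oplus\bigoplus_c\cV_c .
\end{equation}
They need not be isotropic, and we correct them in turn. Fix $c$ and let $\cV'$ be the sum of the others. By \eqref{eq:direct}, $\cN=\cE_c\cap(\cL+\cV')$ is a complement of $\cV_c$ in $\cE_c$, so it has dimension $d_c$. Lemmas~\ref{lem:split} and~\ref{lem:compl} give an isotropic subspace of $\cE_c$ of dimension $d_c$ that misses $\cN$. By \eqref{eq:replace} it can replace $\cV_c$ in \eqref{eq:direct}. When all classes have been treated, $\bigoplus_c\cV_c$ is a candidate by part 1 of Lemma~\ref{lem:split}, and it misses $\cL$.
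\end{proof}

There are exponentially many inequalities \eqref{eq:hall}, and they involve algebraic numbers. Neither fact prevents an efficient test. The function
\[
g(\cS)=\dim\pi\cE_\cS-\tfrac12\dim\cE_\cS
\]
is submodular on unions of classes. Its minimizers are therefore closed under intersection, and there is a smallest one. An automorphism of $\C$ that fixes the entries of $\cM$ permutes the classes and preserves $g$, so it preserves the smallest minimizer. Thus \emph{it is enough to check \eqref{eq:hall} on the sets that are invariant under all such automorphisms}. In particular, sets closed under complex conjugation suffice.

\begin{corollary}
For rational coefficients and regular semisimple $\varphi(z)$, the existence of a complex solution can be decided in deterministic polynomial time.
\end{corollary}

\begin{proof}
Factor $\det\varphi(z)$ over $\Q$, which takes polynomial time \cite{lll}. A minimal nonempty invariant union of classes is either $\{0,\infty\}$, or consists of the roots of an irreducible factor and their reciprocals. The corresponding $\cE_\cS$ is the kernel of a known rational polynomial in $\varphi(z_0)^{-1}\cM^\top$, where $z_0\in\{0,\dots,2n\}$ is not an eigenvalue. So $g$ can be evaluated on any union of these at most $n$ sets by a rational rank computation. An integer submodular function with polynomial-time evaluation can be minimized in polynomial time \cite{gls}.
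\end{proof}

\section{Real solutions in the semidefinite case}\label{sec:semi}

For a real solution, conjugate eigenvalues must be selected together, and Rado's theorem no longer applies. Call a subspace of $\R^k\times\R^k$ \emph{null} if $x^\top y=0$ for all its elements $(x,y)$. Given a partition of $\{1,\dots,k\}$ into $m$ consecutive blocks of size one or two, set
\[
\Delta(t)=\diag(t_1J_1,\dots,t_mJ_m),\qquad J_j=1\quad\text{or}\quad J_j=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\]
according to the size of the $j$th block.

\begin{lemma}\label{lem:round}
A null subspace $\cN$ misses $\cG_F$ for some union $F$ of blocks if and only if it misses $\{(\Delta(t)y,y):y\in\R^k\}$ for some $t\in\R^m$.
\end{lemma}

\begin{proof}
Let $\cW_j$ be the space of pairs $(x_j,y_j)$ supported on the $j$th block. Define $\cG_j(t_j)\subset\cW_j$ by $x_j=t_jJ_jy_j$, and $\cG_j(\infty)$ by $y_j=0$. The subspace $\bigoplus_j\cG_j(t_j)$ depends continuously on $t\in(\R\cup\{\infty\})^m$. It is the graph of $\Delta(t)$ for finite $t$, and runs through the subspaces $\cG_F$ in question for $t\in\{0,\infty\}^m$. Missing $\cN$ is an open condition, so the ``only if'' part follows.

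Conversely, start from a finite $t$ that works. We replace its entries by $0$ or $\infty$ one at a time, beginning with the blocks of size one. At block $j$, let $\cV'$ be the sum of the other current summands and $\cN_j=\cW_j\cap(\cN+\cV')$. By \eqref{eq:replace}, $\cN_j$ misses $\cG_j(t_j)$, and we must show that it misses $\cG_j(0)$ or $\cG_j(\infty)$. For a block of size one this is clear, since $\dim\cN_j\le1$.

When we reach a block of size two, every summand of $\cV'$ is null. For $w\in\cN_j$ there is $v\in\cV'$ with $w+v\in\cN$. As $w$ and $v$ are supported on different blocks, it follows that $\cN_j$ is null. Suppose that it contains nonzero vectors $(a,0)$ and $(0,b)$. Then $a^\top b=0$ in $\R^2$, so $J_jb$ is a multiple of $a$. Hence $(t_jJ_jb,b)\in\cN_j\cap\cG_j(t_j)$, a contradiction.
\end{proof}

Let $\varphi(z)$ be non-critical and semisimple, so that $\Lambda$ is diagonalizable. Let $\cT$ be the real linear span of the matrices $uu^\top$, for the real eigenvectors $u$ of $\Lambda$, and $\operatorname{Im}(uu^*)$, for the eigenvectors $u$ with nonreal eigenvalue. If the eigenvalues are simple and $\Lambda$ is in real block diagonal form, $\cT$ is just the set of matrices $\Delta(t)$. Let $d=\dim\ker(B+B^\top)$, and let $\begin{bsmallmatrix}P\\Q\end{bsmallmatrix}$, with $P,Q\in\R^{n\times d}$, contain the normal coordinates of a basis of
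\[
\cN=\left\{\begin{bsmallmatrix}0\\v\end{bsmallmatrix}:\ v\in\R^n,\ (B+B^\top)v=0\right\}.
\]

\begin{theorem}\label{thm:semi}
Let $\varphi(z)$ be non-critical and semisimple, and let $B+B^\top$ be semidefinite. Equation \eqref{eq:tnare} has a real solution if and only if
\[
\rank(P-TQ)=d
\]
for some, and hence for almost every, $T\in\cT$.
\end{theorem}

\begin{proof}
If $\begin{bsmallmatrix}0\\v\end{bsmallmatrix}$ lies in a real candidate, then $v^\top Bv=0$, and $(B+B^\top)v=0$ by semidefiniteness. So a real candidate misses $\cL$ if and only if it misses $\cN$. In normal coordinates $\cN$ is null, and the rank condition says that it misses the graph $\{(Ty,y)\}$.

Call a basis of $\R^n$ adapted if it consists of real eigenvectors of $\Lambda$ and of pairs $\operatorname{Re}u,\operatorname{Im}u$, with $u$ an eigenvector for a nonreal eigenvalue. We use such a basis for $x$ and the dual basis for $y$. In these coordinates the graph of $\Delta(t)$ is the graph of an element of $\cT$, and $\cG_F$ is a real candidate for each union $F$ of blocks.

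Every real candidate arises in this way from some adapted basis, by Lemma~\ref{lem:normal} and diagonalizability. So does every $T\in\cT$. Indeed, $T$ is a sum of terms $VSV^\top$ or $\operatorname{Im}(VSV^*)$, one for each real eigenvalue or conjugate pair, where $V$ is a basis of the eigenspace and $S$ is symmetric or Hermitian. A change of $V$ makes $S$ diagonal. Both implications now follow from Lemma~\ref{lem:round}.
\end{proof}

For $d=0$ the condition is void, in agreement with \cite{imp}. The proof is constructive: choose $T$ at random and round it as in Lemma~\ref{lem:round}. The next example shows how much changes when $B+B^\top$ is singular.

\begin{example}
Take a simple undirected graph with $m$ edges and no isolated vertices. Let $n=2m$, and let $\Lambda$ be block diagonal with blocks $\begin{bsmallmatrix}-j&1\\-1&-j\end{bsmallmatrix}$, $j=1,\dots,m$. Let $\Phi$ map the two unit vectors of block $j$ to the unit vectors indexed by the two ends of edge $j$. Put $\cW=\ker\Phi$ and $\cL=\cW\times\cW^\perp$. As $\cL$ is null, the resulting $\top$-NARE has $B+B^\top=0$.

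The real invariant subspaces $\cU$ correspond to sets of edges. Now $\cU\times\cU^\perp$ misses $\cL$ if and only if $\cU\oplus\cW=\R^n$, that is, $\Phi$ is bijective on $\cU$. Hence \emph{the real solutions correspond to the perfect matchings of the graph}.

A triangle gives a non-critical equation with no real solution. Condition \eqref{eq:hautus} fails at some $z$ only if the complexification of $\cL$ contains an eigenvector, because $\begin{bmatrix}0&u^\top\end{bmatrix}\varphi(z)=0$ makes $\begin{bsmallmatrix}0\\u\end{bsmallmatrix}$ an eigenvector for $1/z$. For the triangle, neither $\cW$ nor $\cW^\perp$ contains the coordinate plane of an edge, so \eqref{eq:hautus} holds for all $z$. By contrast, a classical Riccati equation with semidefinite quadratic term is solvable as soon as it is controllable and non-critical \cite{lr}.
\end{example}

To obtain a deterministic test we use the following result. Here $Z[F]$ is a principal submatrix, the empty matrix is nonsingular, and $\triangle$ is the symmetric difference.

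\begin{theorem}[\cite{gim}]\label{thm:gim}
Let $Z$ be a skew-symmetric matrix over a field, with indices partitioned into pairs, and let $F_0$ be a set of indices. With polynomially many field operations one can decide whether $Z[F\triangle F_0]$ is nonsingular for some union $F$ of pairs.
\end{theorem}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:semi}, for rational coefficients and eigenvalues in $\Q(\iunit)\cup\{\infty\}$, the existence of a real solution can be decided in deterministic polynomial time.
\end{corollary}

\begin{proof}
We can compute rational $\Lambda$, $P$, $Q$, and bases $\{u_a\}$ of the eigenspaces of $\Lambda$, in polynomial time. The generators of $\cT$ given by $u_a$, $u_a+u_b$ and, for nonreal eigenvalues, $u_a+\iunit u_b$ already span $\cT$. Hence $\cT=\{W\Delta(t)W^\top\}$ for a rational $n\times k$ matrix $W$ of rank $n$, with $k=\mathcal O(n^2)$. The subspace
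\[
\cN'=\{(\xi,W^\top y):(W\xi,y)\in\cN\}
\]
is null, and it misses the graph of $\Delta(t)$ if and only if $\cN$ misses that of $W\Delta(t)W^\top$. By Lemma~\ref{lem:round}, we must decide whether $\cN'$ misses $\cG_F$ for a union $F$ of blocks.

Let $\begin{bsmallmatrix}P'\\Q'\end{bsmallmatrix}$ be a basis of $\cN'$, and let $F_0$ be the complement of a maximal independent set of rows of $P'$. Then $\cN'$ misses $\cG_{F_0}$. Indeed, a common vector has $x=0$, so $y^\top P'=0$ because $\cN'$ is null, and then $y=0$. Exchange $x_i$ and $y_i$ for $i\in F_0$. This turns $\cG_F$ into $\cG_{F\triangle F_0}$, and the new $P'$ has a left inverse $L$. Since $P'^\top Q'$ is skew-symmetric, so is
\[
Z_0=Q'L-(Q'L)^\top-L^\top P'^\top Q'L,
\]
and $Z_0P'=Q'$. Thus $\cN'=\{(x,Z_0x):R^\top x=0\}$, where the columns of $R$ are a basis of $\ker P'^\top$.

Put $Z=\begin{bsmallmatrix}Z_0&R\\-R^\top&0\end{bsmallmatrix}$, and let $E$ be the set of the added indices. Then $\cN'$ misses $\cG_G$ if and only if the columns of $Z[G\cup E]$ indexed by $G$ are independent. A column basis of a skew-symmetric matrix indexes a nonsingular principal submatrix. So the last condition holds if and only if $Z[G\cup E']$ is nonsingular for some $E'\subset E$.

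It remains to handle the $h$ indices that are in $E$ or form a block of size one, and may be chosen freely. (This is a projected delta-matroid in the terminology of \cite{kt,kw}.) Pair each of them with a new index. Replace $Z$ by $\diag(Z,Z_1)$, where $Z_1$ is the $h\times h$ skew-symmetric matrix with ones above the diagonal. A principal submatrix of $Z_1$ is nonsingular exactly when its order is even. Apply Theorem~\ref{thm:gim} to $F_0$ and, if $h>0$, also to $F_0$ enlarged by one new index. The two calls cover the even and the odd selections of free indices.

To control bit sizes, scale the matrix to be integer and let $2^b$ bound its minors, with $b$ given by Hadamard's inequality. A nonzero minor remains nonzero modulo one of the first $b+1$ odd primes, so it suffices to run the algorithm modulo each of them.
\end{proof}

\section{NP-completeness}\label{sec:hard}

The following problem is NP-complete \cite{fhw}: given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. We may assume that each $t_i$ is reachable from $s_i$.

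We first restate it in terms of a single walk. Number the vertices and arcs together as $1,\dots,m$, and order the arcs leaving each vertex. There are $n=2m$ \emph{nodes} $(i,a)$, where $i\in\{1,2\}$ and $a$ is a vertex or an arc, and two terminal states, \emph{accept} and \emph{reject}. Each node has two successors, $\tau^+$ and $\tau^-$.
\begin{itemize}
\item For an arc $e$, $\tau^+(i,e)=(i,v)$, where $v$ is the head of $e$, and $\tau^-(i,e)=(i,e')$, where $e'$ is the next arc with the same tail.
\item For a vertex $v$, both $\tau^-(1,v)$ and $\tau^+(2,v)$ are \emph{reject}. The other successor of $(i,v)$ is $(i,e)$, where $e$ is the first arc leaving $v$, with two exceptions: $\tau^+(1,t_1)=(2,s_2)$, and $\tau^-(2,t_2)$ is \emph{accept}.
\end{itemize}
Whenever the required arc does not exist, the successor is \emph{reject}.

A set $F$ of nodes defines a walk that starts at $s=(1,s_1)$ and follows $\tau^+$ at the nodes in $F$ and $\tau^-$ at the others. We call $F$ \emph{accepted} if the walk reaches \emph{accept}, that is, if it visits $t=(2,t_2)$ and $t\notin F$. We call $F$ \emph{monotone} if $(1,a)\in F$ implies $(2,a)\in F$, and \emph{tied} if the converse holds as well.

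\begin{lemma}\label{lem:walk}
Some set is accepted. Moreover, the following are equivalent: the disjoint paths exist; some tied set is accepted; some monotone set is accepted.
\end{lemma}

\begin{proof}
Take simple paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Put in $F$ the nodes $(1,v)$ for the vertices of the first path, and the nodes $(i,e)$ for the arcs of the $i$th path. This set is accepted. If the paths are disjoint, then the smallest tied set containing $F$ is also accepted, since the walk visits none of the added nodes. Tied sets are monotone.

Finally, an accepting walk traces a walk from $s_i$ to $t_i$ in the graph for $i=1,2$. A vertex $v$ on the first has $(1,v)\in F$, and a vertex on the second has $(2,v)\notin F$. If $F$ is monotone, no vertex is on both.
\end{proof}

Let $N^\pm$ be the $n\times n$ matrix whose $k$th column is the unit vector $e_{\tau^\pm(k)}$, or zero if that successor is terminal. With $\rho=1/(2n)$, define
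\begin{equation}\label{eq:L}
\cL=\{(x,y):\ x+y-\rho(N^+x+N^-y)\in\spn(e_s),\ \ y_t=0\}.
\end{equation}

\begin{lemma}\label{lem:flow}
The subspace \eqref{eq:L} has dimension $n$, and it misses $\cG_F$ if and only if $F$ is accepted. The form $x^\top y$ on $\cL$ has $n-1$ negative eigenvalues and a positive one.
\end{lemma}

\begin{proof}
The map $(x,y)\mapsto w=x+y$ identifies $\cG_F$ with $\R^n$, and on $\cG_F$ we have $N^+x+N^-y=N_Fw$, where $N_F$ is the transition matrix of the walk. Since $\|N_F\|_1\le1$, the first condition in \eqref{eq:L} says that $w$ is a multiple of $\sum_{k\ge0}\rho^kN_F^ke_s$. The support of this vector is the set of visited nodes. So the condition $y_t=0$ forces $w=0$ exactly when $t$ is visited and $t\notin F$. As $\cL$ is defined by $n$ linear equations and misses some $\cG_F$, its dimension is $n$.

The vectors with $x+y=\rho(N^+x+N^-y)$ form a subspace of codimension at most one in $\cL$. The matrix $\begin{bmatrix}N^+&N^-\end{bmatrix}$ has Frobenius norm at most $\sqrt{2n}$, so on this subspace
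\[
2x^\top y=\|x+y\|^2-\|x\|^2-\|y\|^2\le(2n\rho^2-1)(\|x\|^2+\|y\|^2).
\]
Hence there are at least $n-1$ negative eigenvalues. Neither the empty set nor the set of all nodes is accepted, so $\cL$ contains nonzero vectors $(0,y)$ and $(x,0)$. The form vanishes at both. A semidefinite form of rank at least $n-1$ cannot vanish at two independent vectors, so the last eigenvalue is positive.
\end{proof}

\begin{theorem}\label{thm:hard}
Consider equations \eqref{eq:tnare} with rational coefficients and non-critical pencil, such that $B+B^\top$ has $n-1$ positive eigenvalues and a negative one. The following problems are NP-complete.
\begin{enumerate}
\item Decide whether there is a real solution, when the eigenvalues of $\varphi(z)$ are simple and lie in $\Q(\iunit)$. This remains true if a complex solution is known to exist and \eqref{eq:hautus} holds for all $z$.
\item Decide whether there is a complex solution, when the eigenvalues of $\varphi(z)$ are rational and each has a single Jordan block, of size two.
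\end{enumerate}
\end{theorem}

\begin{proof}
Membership in NP holds for every $B$ and every non-critical pencil whose eigenvalues lie in $\Q(\iunit)\cup\{\infty\}$ and have one Jordan block each. Indeed, $\Lambda$ can then be computed in polynomial time, and its invariant subspaces are the kernels of $p(\Lambda)$, where $p$ is a monic divisor of its characteristic polynomial. By Lemma~\ref{lem:normal}, every solution has entries in $\Q(\iunit)$ of polynomial size, and serves as a certificate.

For hardness, take $\cL$ from \eqref{eq:L}. Let $\Lambda$ be block diagonal, acting on the coordinates $(1,a),(2,a)$ by
\[
\begin{bmatrix}-a-1&1\\-1&-a-1\end{bmatrix}\ \text{ in case 1},\qquad
\begin{bmatrix}-a-1&0\\1&-a-1\end{bmatrix}\ \text{ in case 2}.
\]
The resulting $\top$-NARE is computable in polynomial time. It has the required spectrum by Lemma~\ref{lem:normal} and the required inertia by Lemma~\ref{lem:flow}. The blocks of $\Lambda$ have disjoint spectra. Hence in case 1 the real candidates are the $\cG_F$ with $F$ tied, and in case 2 the complex candidates are the complexifications of the $\cG_F$ with $F$ monotone. By Lemmas~\ref{lem:walk} and~\ref{lem:flow}, a solution of the required kind exists if and only if the disjoint paths do.

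We check the two additional properties in case 1. Let $F$ be any accepted set. If $\cS$ is closed under reciprocals and conjugation, then $\cE_\cS$ is spanned by the $x$- and $y$-coordinates of a set of nodes. Its intersection with $\cG_F$ has half its dimension and misses $\cL$, so \eqref{eq:hall} holds. By Theorem~\ref{thm:complex} and the discussion following it, there is a complex solution. Finally, if the complexification of $\cL$ contained an eigenvector, its real and imaginary parts would span a null plane in $\cL$, which Lemma~\ref{lem:flow} excludes. So \eqref{eq:hautus} holds for all $z$.
\end{proof}

The second row of Table~\ref{tab} refers to the pencils in part 2.

\section{The symmetric case}\label{sec:sym}

Let $G$ and $Q$ be symmetric. The symmetric solutions of the classical equation $F^\top X+XF-XGX+Q=0$ are exactly the solutions of \eqref{eq:tnare} with $A=F-I$, $D=F^\top+I$, $B=G$ and $C=Q$, because the skew-symmetric part of \eqref{eq:tnare} is then $X-X^\top=0$. One may therefore ask whether part 1 of Theorem~\ref{thm:hard} holds with $B$ symmetric. We show that the problem is then easy.

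Let $\varphi(z)$ be non-critical and simple, and take $\Lambda$ block diagonal, with one block for each real eigenvalue or conjugate pair. For a set $J$ of blocks, write $x_J$ for the corresponding part of $x$. The real candidates are
\[
\cV_J=\{(x,y):\ x_J=0,\ y\text{ is supported on }J\},
\]
and $\cV_\emptyset$ is the deflating subspace for $|z|<1$.

\begin{theorem}\label{thm:sym}
Let $\varphi(z)$ be non-critical and simple, and let $B=B^\top$ have at least $n-1$ positive eigenvalues. If \eqref{eq:tnare} has a real solution, then $\cV_J$ gives a solution for some $J$ with $|J|\le2$. Hence $\mathcal O(n^2)$ rank tests decide real solvability.
\end{theorem}

\begin{proof}
Assume that $\cV_J$ meets $\cL$ whenever $|J|\le2$. We show that every $\cV_J$ does.

Use the coordinate $\xi=\Lambda x$ in place of $x$, which does not change the description of $\cV_J$. Set $\Gamma=\Lambda^{-1}$, a Hurwitz matrix with simple eigenvalues. Symmetry of $B$ means that $\xi^\top y'=\xi'^\top y$ for $(\xi,y),(\xi',y')\in\cL$. The assumption on its eigenvalues implies that $y^\top\Gamma\xi$ takes a negative value on every plane in $\cL$.

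In particular $\cV_\emptyset\cap\cL$ is a line, spanned by some $(v,0)$. The projection of $\cL$ on the $y$-space is then $v^\perp$, and
\[
Z(y,y')=\xi^\top y',\qquad(\xi,y)\in\cL,\quad y'\in v^\perp,
\]
is a well-defined symmetric form on $v^\perp$. Let $\mathcal Y_J$ be the space of vectors in $v^\perp$ supported on $J$. If $v_J=0$, then $(v,0)\in\cV_J$. If $v_J\ne0$, then
\begin{equation}\label{eq:deg}
\cV_J\text{ meets }\cL\iff Z\text{ has a nonzero radical on }\mathcal Y_J .
\end{equation}
Indeed, a nonzero $(\xi,y)\in\cV_J\cap\cL$ has $y\neq0$ in this radical. Conversely, if $y$ is in the radical and $(\xi,y)\in\cL$, then $\xi_J=cv_J$ for some $c$, and $(\xi-cv,y)\in\cV_J$.

If $y\ne0$ is orthogonal to $v$ and $\Gamma v$, and $(\xi,y)\in\cL$, then the quadratic form above has the value $t^2Z(y,\Gamma^\top y)$ at $c(v,0)+t(\xi,y)$. Hence
\begin{equation}\label{eq:neg}
Z(y,\Gamma^\top y)<0\qquad\text{for }0\ne y\in\{v,\Gamma v\}^\perp .
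\end{equation}

Let $\Sigma$ be the set of blocks $j$ with $v_j\ne0$. By \eqref{eq:deg} with $J=\{j\}$, each $j\in\Sigma$ has size two, and a vector $f_j$ spanning $\mathcal Y_{\{j\}}$ satisfies $Z(f_j,f_j)=0$. We now use the sets with two elements.

\emph{Case $j\in\Sigma$, $k\notin\Sigma$.} By \eqref{eq:neg} and Lyapunov's theorem, the matrix $Z_k$ of $Z$ on block $k$ is positive definite. On $\mathcal Y_{\{j,k\}}$ the form has a matrix $\begin{bsmallmatrix}0&w^\top\\w&Z_k\end{bsmallmatrix}$, which is singular by \eqref{eq:deg}. So $w=0$, that is, $f_j$ is $Z$-orthogonal to block $k$.

\emph{Case $j,k\in\Sigma$, $j\ne k$.} We claim that $Z(f_j,f_k)=0$. Let $\chi_j,\chi_k$ be the characteristic polynomials of the two blocks of $\Gamma$. They are coprime and positive on $\R$. Since $v_j$ and $v_k$ are cyclic vectors for their blocks, the map
\[
y\mapsto\chi_j(s)\chi_k(s)\,y^\top(sI-\Gamma)^{-1}v
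\]
identifies the vectors supported on $\{j,k\}$ with the polynomials of degree at most $3$. Expanding at infinity shows that $y\perp v$ means degree at most $2$, and $y\perp v,\Gamma v$ means degree at most $1$. On $v^\perp$ the map $\Gamma^\top$ becomes multiplication by $s$, and $f_j,f_k$ become nonzero multiples of $\chi_k,\chi_j$.

By \eqref{eq:deg} there is a nonzero polynomial $\kappa$ in the radical of $Z$ on $\mathcal Y_{\{j,k\}}$, and by \eqref{eq:neg} its degree is exactly $2$. Thus $Z$ descends to $\R[s]/(\kappa)$, where $Z(p,sp)<0$ for all $p\ne0$. Suppose that $\gamma=Z(\chi_j,\chi_k)\ne0$. Then $\chi_j,\chi_k$ are a basis of the quotient, and we can write
\[
s\chi_j\equiv a\chi_j+b\chi_k,\qquad s\chi_k\equiv c\chi_j+d\chi_k\pmod\kappa .
\]
Taking $p=\chi_j$ and $p=\chi_k$ gives $b\gamma<0$ and $c\gamma<0$, so $bc>0$. The characteristic polynomial of multiplication by $s$ is proportional to $\kappa$ and has discriminant $(a-d)^2+4bc>0$. So $\kappa$ has distinct real roots $\sigma_1,\sigma_2$. Put $r_i=\chi_k(\sigma_i)/\chi_j(\sigma_i)>0$. Evaluating the congruences gives $\sigma_i=a+br_i$ and $\sigma_ir_i=c+dr_i$. Thus $r_1,r_2$ are the two distinct roots of $br^2+(a-d)r-c$. Their product is $-c/b<0$, a contradiction. The claim is proved.

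Finally, take any $J$ with $h=|J\cap\Sigma|\ge1$, and let $\mathcal F$ be the span of the $f_j$ with $j\in J\cap\Sigma$. By the two cases, $\mathcal F$ is $Z$-orthogonal to itself and to the blocks in $J\setminus\Sigma$. Together these span a subspace of codimension $h-1$ in $\mathcal Y_J$. As $\dim\mathcal F=h$, some nonzero vector of $\mathcal F$ is in the radical of $Z$ on $\mathcal Y_J$. By \eqref{eq:deg}, $\cV_J$ meets $\cL$.
\end{proof}

\section{Conclusions}\label{sec:con}

For regular semisimple pencils, complex solvability of a $\top$-NARE is decided by rank inequalities. If the pencil is also non-critical and $B+B^\top$ is semidefinite, real solvability is decided by the rank of one generic matrix. Jordan blocks of size two in the first case, and one negative eigenvalue in the second, make the problem NP-complete.

These are statements about exact solvability. A generic non-critical equation has a real solution, and we have not studied how the tests behave under rounding errors. We have also not treated singular pencils, or real solutions for critical pencils. Two further questions remain open: the bit complexity of the test in Theorem~\ref{thm:semi} for arbitrary algebraic eigenvalues, and whether Theorem~\ref{thm:sym} has an analogue for any fixed number of nonpositive eigenvalues.

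\end{document}
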